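\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Oh}{\mathcal{O}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\begin{document}
\title{Conformal Dimension and the Communication Complexity of the Fast Multipole Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The communication of the fast multipole method (FMM) with $n$ particles per process is usually estimated by the surface area $n^{1-1/d}$. We ask what takes the place of $d$ when the particles are distributed arbitrarily on a given compact, uniformly perfect set $X\subset\mathbb{R}^3$. We consider load-balanced linear algorithms that compute Coulomb fields to a fixed entrywise relative accuracy, do not charge for setup, and take the worst case over distributions and process counts. Let $Q$ be the conformal dimension of $X$. If $Q\le1$, then $n^{o(1)}$ words per process suffice. If $Q>1$, the optimal number of words is at least of order $n^{(Q-1)/(2Q-1)}$ and at most $n^{1-1/Q+o(1)}$. Both exponents are attained. The optimum is $\Theta(n^{(Q-1)/(2Q-1)})$ on Cantor bundles of filaments, and $\Theta(n^{1-1/Q})$ on every combinatorially Loewner set, including the cube, quasispheres, the Sierpi\'nski carpet and the Menger sponge. An FMM with $\Oh(\log P)$ rounds on $P$ processes achieves the upper bounds. In particular, $\Oh(n^{2/3})$ words suffice for every distribution in space, whatever the depth of its tree.
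\end{abstract}

\section{Introduction}
\subsection{The dimension in the surface-to-volume ratio}
The fast multipole method \cite{GR} evaluates the interactions of $N$ particles in $\Oh(N)$ operations. On $P$ processes with $n=N/P$ particles each, its scalability depends on the data exchanged between subdomains. Yokota, Turkiyyah and Keyes \cite{YTK} estimate this as $\Oh(\log P+n^{2/3})$ for distributions whose trees have logarithmic depth. For problems of spatial dimension $d$, they replace $2/3$ by $1-1/d$.

Particles often occupy a set $X$ much thinner than the ambient space, such as a rough surface, a porous solid or a bundle of filaments. If we know only that the particles lie on $X$, which number plays the role of $d$? The Hausdorff dimension is a natural guess. However, a partitioner can route its cuts through the sparse parts of $X$, while the particles can accumulate exactly where cutting would otherwise be cheap. We show that the outcome is controlled by the conformal dimension of $X$.

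Section 1.2 states the result and Section 1.3 compares it with earlier work. Section 2 constructs the parallel FMM. Section 3 proves lower bounds for all linear schemes, and Section 4 lists open questions.

\subsection{Model and result}
Let $Y\subset\mathbb{R}^3$ consist of $N=nP$ particles with charges $u_y$. The task is to compute the fields
\[
\sum_{y\in Y\setminus\{x\}}G(x,y)u_y\quad(x\in Y),\qquad G(x,y)=\frac{x-y}{|x-y|^3}.
\]
A \emph{linear scheme} assigns at most $2n$ particles to each process. The owner of a particle starts with its charge and must finish with its field. Every word sent and every output is a fixed linear function of the charges a process owns and the words it has received. The resulting matrix $\tilde G$ must satisfy
\begin{equation}\label{eq:acc}
|\tilde G(x,y)-G(x,y)|\le\varepsilon|x-y|^{-2}\qquad(x\ne y)
\end{equation}
for a fixed $\varepsilon\in(0,1/2]$. The scheme may depend on the positions in any way. As in \cite{YTK}, partitioning is not charged. Arithmetic is exact. The \emph{cost} is the largest number of words sent or received by one process. We study the weak scaling cost
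\[
W_X(n)=\sup_{P}\ \sup_{Y\subset X,\ |Y|=nP}\ \min_{\text{linear schemes}}\ \text{cost}.
\]

We assume that $X$ is compact and \emph{uniformly perfect}: for some $\kappa>0$, every $x\in X$ and $0<r\le\diam X$ admit $x'\in X$ with $\kappa r\le|x-x'|\le r$. Every nontrivial connected set qualifies. A metric $d$ on $X$ is \emph{quasisymmetric} to the Euclidean one if
\[
|x-y|\le t|x-z|\quad\Longrightarrow\quad d(x,y)\le\eta(t)\,d(x,z)
\]
for some homeomorphism $\eta$ of $[0,\infty)$. It is \emph{$q$-regular} if some measure gives every $d$-ball of radius $r\le\diam_dX$ mass comparable to $r^q$. The (Ahlfors regular) \emph{conformal dimension} of $X$ is the infimum of the $q$ for which a quasisymmetric $q$-regular metric exists \cite{MT}.

Two classes of supports are extremal. The first is that of the \emph{combinatorially Loewner} sets of Bourdon and Kleiner, defined in Section 2.2. It contains the cube, every quasisymmetric image of the sphere, the Sierpi\'nski carpet and the Menger sponge \cite[Theorems 2.6 and 4.1]{BK}. The second is that of the \emph{filament bundles} $X_b=K_b\times[0,1]$. Here $0<b<1/2$, and $K_b$ is the Cantor set generated by the four similarities of ratio $b$ that fix the corners of the unit square. The conformal dimension of $X_b$ is $1+\log4/\log(1/b)$ \cite[Example 4.1.9]{MT}, which takes every value in $(1,3)$.

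\begin{theorem}\label{thm:main}
Let $X\subset\mathbb{R}^3$ be compact and uniformly perfect, with conformal dimension $Q$.
\begin{itemize}
\item[(a)] $W_X(n)=\Oh(n^{1-1/q})$ for every $q>\max(Q,1)$. Also $W_X(n)=\Oh(n^{2/3})$ with a constant that depends only on $\varepsilon$.
\item[(b)] If $Q>1$, then $W_X(n)=\Omega(n^{(Q-1)/(2Q-1)})$.
\item[(c)] If $X$ is combinatorially Loewner, then $W_X(n)=\Theta(n^{1-1/Q})$. The lower bound holds for each $P\ge P_0(X)$.
\item[(d)] If $X$ is a filament bundle, then $W_X(n)=\Theta(n^{(Q-1)/(2Q-1)})$.
\end{itemize}
All upper bounds are achieved by an FMM with $\Oh(n)$ operations per process and $\Oh(\log P)$ communication rounds.
\end{theorem}

Thus $W_X(n)$ is subpolynomial exactly when $Q\le1$. This is the case for the Sierpi\'nski gasket \cite{TW}, although its Hausdorff dimension is about $1.58$. A quasisphere has exponent $1/2$ however rough it is. For the carpet, the numerical estimate $Q\approx1.80$ \cite{Kw} gives an exponent near $0.44$, whereas the Hausdorff dimension would predict $0.47$.

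\subsection{Earlier work}
Table \ref{tab:compare} lists the earlier estimates as tabulated in \cite{YTK}; see \cite{Ka} for a recent account. They are upper bounds for particular schemes. On adaptive trees the choice of partition matters, since a space-filling curve can produce subdomains whose surface is proportional to their volume \cite{GW}. The arithmetic cost of the FMM on fractals is studied in \cite{PD}. Separator bounds for geometric graphs in terms of fractal dimension appear in \cite{SS,SSS}.

\begin{table}[t]
\caption{Communication estimates, with $n=N/P$.}\label{tab:compare}
\centering\small
\begin{tabular}{|l|l|l|}\hline
Reference & Distributions & Communication\\ \hline\hline
Teng \cite{Te} & $\mu$-nonuniform & $\Oh(Pn^{2/3}(\log N+\mu)^{1/3})$\\ \hline
Lashuk \textit{et al.} \cite{La} & uniform & $\Oh(\sqrt P\,n^{2/3})$\\ \hline
Yokota \textit{et al.} \cite{YTK} & $\mu$-nonuniform & $\Oh(\log P+n^{2/3})$\\ \hline\hline
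Theorem \ref{thm:main}(a) & all & $\Oh(n^{2/3})$\\ \hline
Theorem \ref{thm:main}(b) & worst on $X$, $Q>1$ & $\Omega(n^{(Q-1)/(2Q-1)})$\\ \hline
Theorem \ref{thm:main}(c) & worst on a Loewner set & $\Theta(n^{1-1/Q})$\\ \hline
Theorem \ref{thm:main}(d) & worst on a filament bundle & $\Theta(n^{(Q-1)/(2Q-1)})$\\ \hline
\end{tabular}
\end{table}

The closest results come from geometric group theory, through the dictionary in Table \ref{tab:terms}. Hume, Mackay and Tessera \cite{HMT20,HMT22} related the separation profile of \cite{BST} to conformal dimension. Their work gives separators of size $\Oh(n^{1-1/q})$ for $q>Q$, so the separator estimate behind (a) is essentially theirs. They obtain the exact order $n^{1-1/Q}$ for rank-one symmetric spaces and certain buildings, using an optimal boundary metric with a Poincar\'e inequality. Part (c) needs no such metric, and for the carpet none exists \cite{CJQ}.

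Hume and Mackay \cite[Proposition 4.2]{HM} found the exponent $(Q-1)/(2Q-1)$ as a lower bound for the separation of round trees, whose model boundaries are Cantor sets times an interval. Part (b) establishes this exponent for every support with $Q>1$ and against all linear schemes. Part (d) shows that it cannot be raised. Our weak-type estimates on cells are related to the weak capacity studied by Lindquist \cite{Li}.

\begin{table}[t]
\caption{Dictionary between the two subjects.}\label{tab:terms}
\centering\small
\begin{tabular}{|l|l|}\hline
Fast multipole method & Coarse geometry\\ \hline\hline
support $X$ & boundary at infinity\\ \hline
all cells, with M2M, M2L and L2L edges & hyperbolic cone over $X$\\ \hline
worst bisection cost of $n$ cells & separation profile\\ \hline
\end{tabular}
\end{table}

\section{Communication of the Fast Multipole Method on a Given Support}
We scale $X$ to have diameter $1$, except that $X_b$ keeps its coordinates. Balls $B(x,r)$ are closed, Euclidean and centered in $X$, and $\lambda B$ is the concentric dilate of $B$. A \emph{dyadic} number is an integer power of two, and $q'=q/(q-1)$. Constants may depend on $X$, $\varepsilon$ and fixed parameters such as $a$, $q$ and $\Lambda$. They never depend on $n$, $P$ or the particles.

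\subsection{Counting cells}
A \emph{cell} is a pair $(x,r)$ with center $x\in X$ and dyadic radius $r$. Fix $a\ge2$. A finite family of cells is \emph{separated} if distinct cells of the same radius $r$ have centers at least $r/a$ apart. A \emph{cell graph} is a graph on a separated family with radii at most $1$, in which every neighbor $(x',r')$ of $(x,r)$ satisfies $r'\le ar$ and $|x-x'|\le ar$. Its degrees are $\Oh(1)$.

For a finite measure $m$ on $X$ and $\Lambda\ge1$, put
\[
m^\Lambda(x,r)=\inf_{z\in X}m\bigl(B(x,\Lambda r)\setminus B(z,r/\Lambda)\bigr).
\]
This is the mass near the cell that survives the removal of any one small ball. It increases with $\Lambda$. Part (i) of the next lemma is the familiar size bound for well-separated pair decompositions \cite{CK,HPM}.

\begin{lemma}\label{lem:count}
Consider a separated family of cells.
\begin{itemize}
\item[(i)] For finite $Z\subset X$, there are $\Oh(|Z|)$ cells $(x,r)$ such that $B(x,\Lambda r)$ contains two points of $Z$ at distance at least $r/\Lambda$.
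\item[(ii)] For $u>0$, there are $\Oh(m(X)/u)$ cells with $m^\Lambda(x,r)>u$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Order $Z$ so that each $z_i$ is a point farthest from its predecessors, at distance $d_i$, with $d_1=\infty$. The $d_i$ are nonincreasing. Given a cell as in (i), let $\varrho=r/(3\Lambda)$. Every point of $Z$ is within $\varrho$ of some $z_i$ with $d_i>\varrho$. The two given points yield two distinct such $z_i$. The later one satisfies $\varrho<d_i\le3\Lambda r$ and $|z_i-x|\le2\Lambda r$. For each $i$, only $\Oh(1)$ cells satisfy these inequalities.

(ii) Let $Z$ be the union of two independent Poisson samples of intensity $m/u$. Suppose that $m^\Lambda(x,r)>u$. With probability at least $1-1/e$, the first sample has a point $z\in B(x,\Lambda r)$. Given $z$, with probability at least $1-1/e$ the second has a point in $B(x,\Lambda r)\setminus B(z,r/\Lambda)$. Now take expectations in (i).
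\end{proof}

\subsection{Loewner supports}
For each dyadic $h$, fix a maximal $h$-separated set $V_h\subset X$. A \emph{weight} is a function $\omega:V_h\to[0,\infty)$. It gives a curve $\gamma\subset X$ the length
\[
L_\omega(\gamma)=\sum_{v\in V_h:\ \dist(v,\gamma)\le h}\omega(v).
\]
For fixed $\omega$ this takes finitely many values. The $Q$-modulus of a curve family is the infimum of $\|\omega\|_Q^Q$ over weights that give all its curves length at least $1$.

An arcwise connected $X$ is \emph{combinatorially Loewner} with exponent $Q>1$ if there are positive increasing functions $\phi,\psi$, with $\psi(0+)=0$, for which the following holds \cite[Definition 2.4]{BK}. For every $h$ and all disjoint continua $E,F$ of diameter at least $h$, the $Q$-modulus of the curves joining them lies between $\phi(\xi)$ and $\psi(\xi)$, where $\xi=\min(\diam E,\diam F)/\dist(E,F)$. The exponent then equals the conformal dimension; see \cite{EB}. We use two consequences.
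\begin{itemize}
\item[(L1)] Curves of diameter at least $r\ge h$ at distance at most $\Delta r$ are joined, for each $\omega$, by a curve with $L_\omega\le C(\Delta)\|\omega\|_Q$.
\item[(L2)] For each $\eta>0$ there is $\lambda\ge2$ such that, for all $z\in X$ and $r\ge h$, some weight $\rho$ with $\|\rho\|_Q\le\eta$ gives length at least $1$ to every curve crossing the annulus $r\le|x-z|\le\lambda r$. We may take $\rho$ to vanish outside $B(z,2\lambda r)$.
\end{itemize}
Statement (L1) restates the lower modulus bound, and is trivial if the curves meet. For (L2), recall that $X$ is linearly connected \cite[Proposition 2.5]{BK}. So $X\cap B(z,r)$ lies in a continuum of diameter $\Oh(r)$, and the points at distance $\lambda r$ from $z$ lie in $\Oh(1)$ continua at distance at least $\lambda r/2$ from $z$. The upper modulus bound and subadditivity give (L2).

The next lemma is a version of \cite[Lemma 2.8]{BK} in which the connecting curve also avoids a small ball.

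\begin{lemma}\label{lem:join}
Let $X$ be combinatorially Loewner and $\Delta\ge3$. There is $\Lambda$ such that the following holds for $x\in X$, $\Lambda h\le r\le1/2$ and every weight $\omega$, with $m=\sum_v\omega(v)^Q\delta_v$. Any two curves in $B(x,\Delta r)$ of diameter at least $r/\Delta$ are joined by a curve with
\[
L_\omega=\Oh\bigl(m^\Lambda(x,r)^{1/Q}\bigr).
\]
Some curve $\gamma(x,r)\subset B(x,r)$ of diameter at least $r/3$ satisfies the same bound.
\end{lemma}
\begin{proof}
Call the curves $E$ and $F$. Put $r_1=r/(4\Delta)$ and $C_*=C(8\Delta^2)$. Take $\lambda$ from (L2) with $\eta=1/(6C_*)$, and set $\Lambda=8\Delta\lambda$.

Fix $z\in X$. Since $E$ has a point at distance at least $2r_1$ from $z$, it has a subcurve $E'$ of diameter at least $r_1$ that stays at distance at least $r_1$ from $z$. Let $\rho_1,\rho_2$ be the weights of (L2) for the inner balls $B(x,\Delta r)$ and $B(z,r_1/\lambda)$. Let $U=B(x,\Lambda r)\setminus B(z,r/\Lambda)$ and $A>m(U)^{1/Q}$. The weight
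\[
\omega'=A^{-1}\omega\mathbf 1_U+3C_*(\rho_1+\rho_2)
\]
has norm at most $2$. By (L1), some curve $\gamma$ from $E'$ to $F$ has $L_{\omega'}(\gamma)\le2C_*$, so it crosses neither annulus. All points of $V_h$ within $h$ of $\gamma$ therefore lie in $U$, and $L_\omega(\gamma)\le2C_*A$. Optimizing over $A$ and $z$ proves the first assertion.

For the second, take an arc from $x$ to distance $r$. It has subarcs of diameter at least $r/3$ in $B(x,r/3)$ and in $\{2r/3\le|\cdot-x|\le r\}$. Join the first to the second as above, and stop on reaching distance $2r/3$ from $x$.
\end{proof}

\subsection{Separators}
We say that $X$ \emph{has separator exponent $\beta$} if the following holds for each $a$. Given a cell graph with $M$ vertices and a probability distribution (``mass'') on them, one can remove $\Oh(M^\beta)$ vertices so that every remaining component has mass at most $1/2$.

\begin{proposition}\label{prop:sep}
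The set $X$ has separator exponent
\begin{itemize}
\item[(i)] $1-1/q$, if it is combinatorially Loewner with exponent $q$;
\item[(ii)] $1-1/q$, if it has a quasisymmetric $q$-regular metric with $q>1$;
\item[(iii)] $(Q-1)/(2Q-1)$, if it is a filament bundle.
\end{itemize}
\end{proposition}
\begin{proof}
It suffices to leave components of mass at most $1-c_0$ for a constant $c_0>0$, since we can repeat $\Oh(1)$ times on the heaviest component.

\emph{Cutting an annulus in cases (i) and (ii).} Fix $z\in X$ and a dyadic $R\le1/2$. A \emph{crossing} is a path of cells of radius at most $R$ whose first center lies in $B(z,R)$ and whose last lies outside $B(z,\lambda_1R)$. We claim that, for suitable constants $\lambda_1$ and $\Lambda$, there is a measure $m$ of mass $\Oh(1)$ such that every crossing satisfies
\begin{equation}\label{eq:cross}
\sum_{(x,r)\text{ on the crossing}}m^\Lambda(x,r)^{1/q}\ge c>0.
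\end{equation}

In case (i), take $h$ much smaller than all radii. Let $\rho$ be the weight of (L2) for the inner ball $B(z,2R)$ with $\eta=1$. Put $m=\sum\rho(v)^q\delta_v$ and $\lambda_1=2\lambda+1$. By Lemma \ref{lem:join} with $\Delta=3a$, we can join the curves $\gamma(x,r)$ of consecutive cells. The union contains a curve that crosses the annulus, so its $\rho$-length is at least $1$. This gives \eqref{eq:cross}.

In case (ii), let $d$ and $\mu$ be the regular metric and measure, and let $D(x,r)=\diam_d(X\cap B(x,r))$. By quasisymmetry, $D(x,r)=\Oh(d(x,x'))$ whenever $|x-x'|=\Omega(r)$. With uniform perfectness, this shows that $D$ is comparable on intersecting balls of comparable radii, and that $\mu(B(x,r))\asymp D(x,r)^q$. The ball $B(x,r)$ contains two points of $X$ at distance at least $\kappa r$. Any ball of radius $\kappa r/4$ misses the ball of radius $\kappa r/8$ around one of them. Hence $\mu^\Lambda(x,r)=\Omega(D(x,r)^q)$ for $\Lambda=4/\kappa$.

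Take $\lambda_1=2$, and let $m$ be $D(z,R)^{-q}\mu$ restricted to $B(z,(\Lambda+2)R)$. Stop the crossing at its first center outside $B(z,2R)$. Its ends are at $d$-distance $\Omega(D(z,R))$, and the step out of a cell $(x,r)$ has $d$-length $\Oh(D(x,r))$. The triangle inequality gives \eqref{eq:cross}.

In both cases, Lemma \ref{lem:count}(ii) bounds the sum over all $M$ cells:
\[
\sum m^\Lambda(x,r)^{1/q}\le\int_0^\infty\min(M,Cu^{-q})\,du=\Oh(M^{1-1/q}).
\]
So there are $\Oh(M^{1-1/q})$ disjoint crossings. By Menger's theorem, that many cells meet all crossings.

\emph{Choosing the annulus.} Remove the $\Oh(1)$ cells of radius $1$. We may assume that mass at least $1/2$ remains. Let $I(z,R)$ be the set of cells with center in $B(z,R)$ and radius at most $R$. For small $c_0$, some $I(z,1/2)$ has mass at least $c_0$. Choose $I(z,R)$ of mass at least $c_0$ with $R$ dyadic and minimal. Let $J$ be the set of cells with center in $B(z,\lambda_1R)$ and radius at most $R$.

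Remove cells meeting all crossings, and the $\Oh(1)$ cells of $J$ with radius above $R/a$. No remaining path from $I(z,R)$ can leave $J$. What remains of $J$ is covered by $\Oh(1)$ sets $I(z',R/2)$, so its mass is at most $1/2$ if $c_0$ is small. Components that miss $I(z,R)$ have mass at most $1-c_0$.

\emph{Case (iii).} Put $t=M^{(Q-1)/(2Q-1)}$. A \emph{box} of level $j$ consists of the cells of radius at most $b^j$ centered in $S\times I$. Here $S$ is a square of side $b^j$ in the construction of $K_b$, and $I$ is an interval of length $tb^j$. Some box of level $0$ has all the mass. Choose a box of mass at least $c_0$ with $j$ maximal.

Let $J$ be the set of cells of radius at most $b^j$ centered in $S\times3I$. It has $\Oh(t\xi^{-Q})$ cells of radius $\xi b^j$. Remove its $\Oh(t)$ cells of radius at least $c_1b^j$, where $c_1=\min(b,(1-2b)/a)$. Choose heights $w_1,w_2$ uniformly in the two outer thirds of $3I$. Remove each $(x,r)\in J$ whose center has height within $ar$ of $w_1$ or $w_2$. Summing over the dyadic radii $\xi b^j$, the expected number of these cells is
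\[
\Oh\Bigl(t^{-1}\sum_{\xi}\xi\min(M,t\xi^{-Q})\Bigr)=\Oh\bigl((M/t)^{1-1/Q}\bigr)=\Oh(t).
\]
Distinct squares of level $j$ are more than $(1-2b)b^j$ apart. So the remaining cells of $J$ with heights between $w_1$ and $w_2$ form a union of components. They are covered by $\Oh(1)$ boxes of level $j+1$, so their mass is at most $1/2$ for small $c_0$. All other components miss the chosen box.
\end{proof}

\subsection{The parallel method}
\begin{proposition}\label{prop:fmm}
If $X$ has separator exponent $\beta\in(0,1)$, then every $Y\subset X$ with $|Y|=nP$ admits an FMM of cost $\Oh(n^\beta)$, with $\Oh(n)$ operations per process and $\Oh(\log P)$ rounds.
\end{proposition}
\begin{proof}
\emph{The tree.} We use a net tree \cite{HPM}, with $Y$ scaled to have diameter at most $1$. Choose $Y_0\subset\dots\subset Y_J=Y$, where $Y_j$ is a maximal subset of $Y$ with distances above $2^{-j}$, and $20\cdot2^{-J}$ is below the least distance in $Y$. The vertices are the cells $(y,2^{-j})$ with $y\in Y_j$. The parent of such a cell is centered at a nearest point of $Y_{j-1}$. The leaves are the particles, and those below $(y,r)$ lie in $B(y,2r)$. Join two cells of radius $r$ by a \emph{horizontal edge} if their centers are within $20r$. With the tree edges, this is a cell graph.

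Call two cells of radius $r$ \emph{near} if their centers are within $8r$. Parents of near cells are near. So two distinct particles have a unique pair of ancestors that are not near but have near parents. These ancestors share a horizontal edge. On such a pair, replace $G$ by its Taylor polynomial of degree $\Oh(\log(1/\varepsilon))$ about the difference of the centers. The expansion ratio is below $1/2$, so \eqref{eq:acc} holds. The method sums moments over subtrees (M2M), converts moments to polynomials across horizontal edges (M2L), and sums polynomials along paths from the root (L2L). Each expansion has $\Oh(1)$ words.

Suppress every nonroot vertex that has exactly one child and no horizontal edge, so that each chain of such vertices becomes one \emph{long edge}. The resulting graph $\Gamma$ has bounded degree. It has $\Oh(N)$ vertices, because fewer than $N$ vertices branch and Lemma \ref{lem:count}(i) counts those with horizontal edges. The parents of horizontal neighbors are equal or are horizontal neighbors. Hence no horizontal edge leaves the subtree of a suppressed vertex, and every long edge is a bridge.

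\emph{Separators in $\Gamma$.} Given a subgraph with masses, delete its long edges. The pieces are cell graphs, linked by the long edges into a forest. If a tree of this forest has mass above $1/2$, choose a piece all of whose branches have mass at most $1/2$. Move the mass of each branch to its attachment vertex, and separate that piece. This shows that subgraphs of $\Gamma$ have the same separator bound as cell graphs. If no vertex has mass above $1/2$, we can group the components and removed vertices into two sets of mass at least $1/4$. For a subgraph with $M$ vertices, these are joined by $\Oh(M^\beta)$ edges.

\emph{The partition.} We follow Frederickson \cite{Fr}. First split by vertex count until all parts have at most $n$ vertices. This gives $\Oh(P)$ parts. The split sets with sizes in $((4/3)^in,(4/3)^{i+1}n]$ are disjoint, and summing over $i$ shows that $\Oh(Pn^\beta)$ edges are cut.

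Next, while some part has more than $Kn^\beta$ outgoing edges, split it with mass proportional to outgoing edges. Each split cuts at most $Cn^\beta$ edges and creates two parts with at least $Kn^\beta/4$ outgoing edges. After $k$ such splits,
\[
kKn^\beta/4\le\Oh(Pn^\beta)+2Ckn^\beta.
\]
For a large constant $K$ this forces $k=\Oh(P)$. Deal the parts cyclically to the processes, in decreasing order of particle count. Each process gets $\Oh(1)$ parts, at most $2n$ particles and $\Oh(n^\beta)$ outgoing edges.

\emph{The schedule.} M2L takes one round and sends $\Oh(1)$ words along each cut edge. Express all moments and polynomials in one monomial basis. Subtree sums and root-path sums then reduce to prefix sums along the closed walk that traverses each tree edge twice \cite{TV}. The walk changes owner only at cut edges, so each process owns $\Oh(n^\beta)$ maximal segments. Each process totals its segments. The totals are redistributed so that each process holds $\Oh(n^\beta)$ consecutive ones. A prefix sum over the $P$ block totals takes $\Oh(\log P)$ rounds on a binary tree, with $\Oh(1)$ words per process. Finally, the prefixes are returned to the owners of the segments.
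\end{proof}

Propositions \ref{prop:sep} and \ref{prop:fmm} give all upper bounds in Theorem \ref{thm:main}. For (a), raising a regular metric to a power less than $1$ yields quasisymmetric $q$-regular metrics for all $q>Q$. The bound $\Oh(n^{2/3})$ is case (ii) applied to a cube containing the particles.

\section{Lower Bounds for All Linear Schemes}
\subsection{Mixed balls}
A ball is \emph{mixed} if it contains particles of two different processes. The next proof uses the standard trace bound for rank; see \cite{Al}.

\begin{lemma}\label{lem:rank}
If a linear scheme has $M$ mixed balls whose doubles are disjoint, then its cost is $\Omega(M/P)$.
\end{lemma}
\begin{proof}
Some process has particles in $k\ge M/P$ of the balls. In the $i$th, choose a particle $x_i$ that it owns and a particle $y_i$ that it does not own. Set $s_i=|x_i-y_i|$ and
\[
T_{ij}=s_j\,(x_i-y_i)\cdot\tilde G(x_i,y_j).
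\]
When its own charges vanish, the outputs of this process are linear in the words it receives. So it receives at least $\rank T$ words.

By \eqref{eq:acc}, $T_{ii}\ge1/2$ and $|T_{ij}|\le2s_is_j|x_i-y_j|^{-2}$. Distinct balls $i,j$ are at distance at least $(s_i+s_j)/2$. Fix $i$ and $l\ge0$. The points $y_j$ with $2^ls_i\le s_j<2^{l+1}s_i$ are at distance at least $2^{l-1}s_i$ from each other and from $x_i$. In three dimensions, their values $|x_i-y_j|^{-4}$ therefore sum to $\Oh((2^ls_i)^{-4})$, and they contribute $\Oh(4^{-l})$ to $\sum_jT_{ij}^2$. Entries with $s_j<s_i$ are treated in the same way by columns. Thus $\|T\|_F^2=\Oh(k)$, and
\[
\rank T\ge(\operatorname{tr}T)^2/\|T\|_F^2=\Omega(k).\qedhere
\]
\end{proof}

\subsection{Distributions adapted to a flow}
Fix $\Lambda\ge3$. A \emph{flow} of dyadic scale $R$ and resolution $\delta$ is a random chain of points of $X$ with steps at most $\delta$ and diameter at least $R$, contained in a fixed set $X_0=X\cap B(x_0,\Lambda R)$. The \emph{load} $p(B)$ of a ball is the probability that the chain meets it. Let $H(t)$ be the largest number of balls that have dyadic radii in $[\delta,R/4]$, loads above $1/t$ and disjoint $\Lambda$-dilates.

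We place particles just densely enough that each carries at most $1/t$ of the flow.

\begin{lemma}\label{lem:net}
There are constants $C_0,C_1\ge1$, depending only on $\Lambda$, with the following property. Let $t\ge2$ and $\log_2(R/\delta)\ge C_1(1+H(C_0t))$. Then there are a set $Y\subset X_0$, balls $B_y$ of radius $\Oh(R)$ centered at its points, and a map $\pi:X_0\to Y$ such that:
\begin{itemize}
\item[(i)] $p(B_y)\le1/t$ and $x\in B_{\pi(x)}$;
\item[(ii)] $\pi(x')\in B_{\pi(x)}$ whenever $|x-x'|\le\delta$;
\item[(iii)] if $x\in B$ and $p(B)>1/t$, then $\pi(x)\in\frac32B$;
\item[(iv)] each $2B_y$ meets $\Oh(1)$ other such balls, all of comparable radius;
\item[(v)] $\Omega(t^{3/2})\le|Y|\le C_0(1+H(C_0t))$.
\end{itemize}
\end{lemma}
\begin{proof}
On $X_0$ define
\[
s_0(x)=\inf\{r>0:p(B(x,r))>1/t\},\qquad s(x)=\max(s_0(x),100\delta).
\]
Both functions are $1$-Lipschitz and $\Oh(R)$. Let $Y\subset X_0$ be maximal subject to $|y-y'|\ge\max(s(y),s(y'))/10$. By maximality and the Lipschitz bound, each $x$ has a point $\pi(x)\in Y$ with
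\begin{equation}\label{eq:pi}
|x-\pi(x)|\le s(\pi(x))/9\le s(x)/8.
\end{equation}

\emph{The upper bound in (v).} Call a ball heavy if it has dyadic radius in $[\delta,R/4]$ and load above $1/(C_0t)$. Select heavy balls greedily, in increasing order of radius, keeping their $\Lambda$-dilates disjoint. Let $Z$ be the set of selected centers. Then $|Z|\le H(C_0t)$, and the center of each heavy ball of radius $r$ is within $2\Lambda r$ of $Z$.

Only $\Oh(1)$ points of $Y$ have $s(y)>R/(14\Lambda)$. Take any other point, write $s=s(y)$, and let $r\in(s/2,s]$ be dyadic. With probability above $1/t$ the chain meets $B(y,2s)$. Its diameter then forces it to meet the shell $6\Lambda s\le|x-y|\le7\Lambda s$ as well. Cover the part of $X$ in each of these two regions by $\Oh(1)$ balls of radius $r$ centered in that region. If $C_0$ is large, each cover contains a heavy ball. So $Z$ has a point within $3\Lambda s$ of $y$, and another at distance between $4\Lambda s$ and $9\Lambda s$. The cells $(y,r)$ are separated, and Lemma \ref{lem:count}(i) gives $|Y|=\Oh(1+|Z|)$ with a constant independent of $C_0$.

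\emph{The truncation is inactive.} Suppose that $s_0(x)<100\delta$. Then some chain passes within $100\delta$ of $x$. For each $\varrho\in[100\delta,R/4]$, this chain has a point at distance between $\varrho$ and $\varrho+\delta$ from $x$, and $s\le3\varrho$ there. By \eqref{eq:pi}, $Y$ has a point at distance between $\varrho/2$ and $2\varrho$ from $x$. Hence $|Y|\ge c\log(R/\delta)-C$, which contradicts the upper bound when $C_1$ is large. Thus $s=s_0$.

\emph{The other properties.} Put $B_y=B(y,s(y)/3)$. Then (i) holds. For (ii), write $y=\pi(x)$ and $y'=\pi(x')$. We have
\[
|y-y'|\le s(y)/9+s(y)/100+(s(y)+|y-y'|)/9,
\]
so $|y-y'|\le s(y)/3$. In (iii), $s(x)$ is at most twice the radius of $B$, and \eqref{eq:pi} applies. If $2B_y$ meets $2B_{y'}$, the Lipschitz bound gives $s(y')\le5s(y)$, and (iv) follows from the spacing of $Y$.

By (i) and (ii), each chain is covered by a connected union of balls $B_y$ that it meets. Their diameters sum to at least $R$. Taking expectations gives
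\[
R\le t^{-1}\sum_ys(y)\le t^{-1}|Y|^{2/3}\Bigl(\sum_ys(y)^3\Bigr)^{1/3}.
\]
The balls $B(y,s(y)/20)$ have disjoint interiors, so $\sum s(y)^3=\Oh(R^3)$. This completes (v).
\end{proof}

\subsection{Arbitrary supports}
We use the following characterization of conformal dimension, due to Carrasco Piaggio \cite{CP} and to Keith and Kleiner; see also \cite{Mu}. For $z\in X$, dyadic $R$ and $h=2^{-k}R$, consider the chains in $V_h$ with steps at most $4h$ that run from $B(z,R)$ to distance at least $2R$ from $z$. Their $q$-modulus is the infimum of $\sum\omega^q$ over weights whose sum over the points of each such chain is at least $1$. Let $M_{q,k}$ be its supremum over $z$ and $R$. \emph{If $q<Q$, then $M_{q,k}$ does not tend to zero as $k\to\infty$.}

This statement concerns one resolution at a time. We turn it into a flow that is spread out at many resolutions at once.

\begin{lemma}\label{lem:flow}
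If $Q>1$, then for every integer $D\ge2$ there is a flow with $\Lambda=3$ and $\delta=2^{-D}R$ such that $H(t)\le3t^{Q'}$ for all $t\ge1$.
\end{lemma}
\begin{proof}
Fix $1<q<Q$. For a random chain of the kind just described, let $f(v)$ be the probability that it visits $v$. Call $\sum f^{q'}$ its energy. Let $e_k$ be the infimum of the energy over $z$, $R$ and all such random chains. Then $e_k>0$, since there are only $\Oh(8^k)$ possible starting points.

For fixed $z$ and $R$, the vectors $f$ form a convex polytope. Let $f$ minimize the energy, with value $e$. By first-order optimality, $f^{q'-1}$ sums to at least $e$ over every chain. The weight $f^{q'-1}/e$ thus shows that the modulus is at most $e^{1-q}$. Hence $M_{q,k}\le e_k^{1-q}$, and $e_k$ does not tend to infinity.

It follows that $e_k<2\min_{1\le j\le D}e_{k-j}$ for some $k\ge D+2$, since otherwise $e_k$ would grow geometrically. Choose a random chain whose energy is below the right side. Stop it at its first point at distance at least $2R$ from $z$. This is a flow of resolution $2^{-D}R$ in $B(z,3R)$.

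Let $B=B(x,r)$ with $r=2^{-j}R$ and $2\le j\le D$. A chain that meets $B$ contains a subchain inside $3B$ joining $B$ to distance at least $2r$ from $x$. Conditioning on meeting $B$ gives
\[
\sum_{v\in3B}f(v)^{q'}\ge p(B)^{q'}e_{k-j}.
\]
Summing over balls with disjoint triples gives $\sum p(B)^{q'}\le2$, so $H(t)\le2t^{q'}$. Also $H(t)\le C8^D$ by volume. Therefore
\[
H(t)\le2t^{Q'}(C8^D)^{1-Q'/q'},
\]
and it remains to take $q$ close enough to $Q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Let $n$ be large. Put $\tau=\lfloor cn^{1/(1+Q')}\rfloor$, $\theta=C_0\tau$ and $\sigma=\lfloor n/\tau\rfloor$. Choose $c$ so small that $\sigma\ge C_0(1+2\theta^{Q'})$. Since $1/(1+Q')=(Q-1)/(2Q-1)$, we must exhibit cost $\Omega(\tau)$.

\emph{Two resolutions of one flow.} Let $t_j=C_2\tau^2\theta^j$ for a large constant $C_2$, and let $J$ be the least integer with $2^J>3t_0^{Q'}$. Take the flow of Lemma \ref{lem:flow}, with $D$ so large that Lemma \ref{lem:net} applies at all thresholds from $2$ to $t_J$. Lemma \ref{lem:net}(v) at threshold $t_j/C_0$ gives $H(t_j)=\Omega(t_j^{3/2})$. So $H(t_j)\ge16\tau t_j$ if $C_2$ is large.

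We cannot have $H(t_{j+1})>2\theta^{Q'}H(t_j)$ for all $j<J$, since then $H(t_J)>3t_J^{Q'}$. So some $t=t_j$ with $j<J$ satisfies
\[
M:=H(t)\ge16\tau t,\qquad H(C_0\tau t)\le2\theta^{Q'}M.
\]
Fix $M$ balls with loads above $1/t$ and disjoint triples, and call them \emph{coarse}. Apply Lemma \ref{lem:net} at threshold $\tau t$ to get a set $Y$ with $|Y|\le\sigma M$.

The particles are the points of $Y$, a further $\sigma$ points of $X$ in each coarse ball, and fewer than $n$ arbitrary points of $X$ that make the total a multiple $nP$ of $n$. Then $P\le2M/\tau+1\le3M/\tau$.

\emph{Every assignment has many mixed balls.} Call a coarse ball $B$ \emph{pure} if $\frac32B$ is not mixed. If fewer than $M/2$ coarse balls are pure, Lemma \ref{lem:rank} gives cost $\Omega(M/P)=\Omega(\tau)$.

Otherwise the chain meets at least $M/(2t)$ pure balls on average. One process owns at most $2n/\sigma\le4\tau$ of them. By Lemma \ref{lem:net}(iii), the particles $\pi(x)$ along the chain therefore have at least $M/(8\tau t)$ different owners on average.

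For each owner except that of the final point, take the last $x$ on the chain for which it owns $\pi(x)$. By (i) and (ii) of that lemma, $B_{\pi(x)}$ is mixed and is met by the chain. Different owners give different balls. Each $B_y$ has load at most $1/(\tau t)$, so the number of mixed balls $B_y$ is at least
\[
\tau t\Bigl(\frac{M}{8\tau t}-1\Bigr)\ge\frac M{16}.
\]
By (iv), a constant fraction of them have disjoint doubles. Lemma \ref{lem:rank} again gives cost $\Omega(\tau)$.
\end{proof}

This also completes Theorem \ref{thm:main}(d). Since $J=\Oh(\log n)$, the construction uses $P\le\exp(\Oh(\log^2n))$ processes.

\subsection{Loewner supports}
\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}(c)]
Put $\beta=1-1/Q=1/Q'$. We construct a flow between two independent random terminals.

\emph{A routing of bounded energy.} Fix $x_0\in X$, a small dyadic $R$ and a much smaller dyadic $h$. Since $X$ is connected, it has a point at distance $ih$ from $x_0$ for each $1\le i\le R/h$. Let $\nu$ be the uniform distribution on these terminals. Then
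\begin{equation}\label{eq:nu}
\nu(B(x,r))\le3r/R\qquad(r\ge h).
\end{equation}
Consider random curves whose endpoints have law $\nu\otimes\nu$. Let $f(v)$ be the probability of passing within $h$ of $v\in V_h$. The vectors $f$ form a convex polytope. Choose one that minimizes $\sum f^{Q'}$, and put
\[
\omega=f^{Q'-1},\qquad m=\sum_vf(v)^{Q'}\delta_v=\sum_v\omega(v)^Q\delta_v.
\]
By first-order optimality, $m(X)=\sum\omega f$ is at most the expected $\omega$-length of a shortest curve between the two terminals.

Take $\Lambda_1$ from Lemma \ref{lem:join} with $\Delta=6$. For a terminal $y$, join consecutively the curves $\gamma(y,r)$ for dyadic $r\in[\Lambda_1h,R]$. At the smallest $r$, use instead an arc from $y$ to the boundary of $B(y,r)$, which comes within $h$ of only $\Oh(1)$ points of $V_h$. Do the same for another terminal $y'$, and join $\gamma(y,R)$ to $\gamma(y',R)$. This yields a curve from $y$ to $y'$ of length $\Oh(g(y)+g(y'))$, where
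\[
g(y)=\sum_{r\text{ dyadic},\ h\le r\le R}m(B(y,\Lambda_1r))^{1/Q}.
\]
Jensen's inequality, Fubini's theorem and \eqref{eq:nu} give
\[
\int g\,d\nu\le\sum_r\bigl(3\Lambda_1m(X)\,r/R\bigr)^{1/Q}=\Oh(m(X)^{1/Q}).
\]
Hence $m(X)=\Oh(m(X)^{1/Q})$. So $m(X)=\Oh(1)$, uniformly in $x_0$, $R$ and $h$.

\emph{Loads.} If $\rho$ is a weight from (L2), the curve crosses the corresponding annulus with probability at most $\sum\rho f$. We apply H\"older's inequality to this sum twice. With small $\eta$, it shows that the curve leaves $B(x_0,\lambda_2R)$ with probability at most $1/8$, for a constant $\lambda_2$. With $\eta=1$, it shows that for $r\ge h$,
\begin{equation}\label{eq:load}
\Pr(\text{the curve meets }B(x,r))\le\nu(B(x,\lambda r))+m(B(x,2\lambda r))^{1/Q'}.
\end{equation}

Condition on the event that the curve stays in $B(x_0,\lambda_2R)$ and its ends are at least $R/64$ apart. By \eqref{eq:nu}, this event has probability at least $3/4$. Sample the curve, including its ends, with steps at most $h$. We obtain a flow of scale $R/64$ and resolution $h$, with $\Lambda=\max(64\lambda_2,2\lambda)$. By \eqref{eq:load},
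\[
H(t)=\Oh(t+t^{Q'})=\Oh(t^{Q'})
\]
uniformly in $h$.

\emph{The particles.} Put $t=Kn^\beta$ for a large constant $K$, and take $h$ small enough for Lemma \ref{lem:net}. It gives a set $Y$ with $|Y|\le P_0n$, where $P_0=\Oh(K^{Q'})$. Join $y$ to $y'$ if $y'\in B_y$ or $y\in B_{y'}$. After rounding the radii to dyadic values, this is a cell graph, by (iv) and the spacing of $Y$. Give it the mass $\pi_*\nu$.

Suppose that removing $Z\subset Y$ leaves only components of mass at most $1/2$. The images of two independent terminals lie in a common component with probability at most $1/2$. So with probability at least $1/4$, the image of the conditioned chain under $\pi$ passes through $Z$. Each ball $B_y$ has load at most $1/t$, and hence $|Z|\ge t/4$.

Now take any assignment with at most $2n$ particles per process. Remove the $k$ points $y$ whose balls $B_y$ are mixed. Each remaining component has one owner, so it has at most $2n$ vertices. At most one has mass above $1/2$, and Proposition \ref{prop:sep}(i) separates it with $Cn^\beta$ further vertices. Thus
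\[
k+Cn^\beta\ge Kn^\beta/4,
\]
and $k\ge n^\beta$ if $K\ge4(C+1)$.

For $P\ge P_0$, repeat the construction at $\lfloor P/P_0\rfloor$ distinct centers $x_0$. Take $R$ so small that doubled balls from different copies are disjoint. Add arbitrary points of $X$ to reach $nP$ particles. By Lemma \ref{lem:net}(iv), every assignment has $\Omega(Pn^\beta)$ mixed balls with disjoint doubles. Lemma \ref{lem:rank} gives cost $\Omega(n^\beta)$.
\end{proof}

\section{Conclusions}
For linear schemes that compute Coulomb fields to fixed entrywise relative accuracy, with particles on a compact uniformly perfect set of conformal dimension $Q$, we have shown the following.
\begin{itemize}
\item With a suitable partition, $\Oh(n^{2/3})$ words per process suffice for every distribution. The term $\log P$ enters only the number of rounds.
\item The worst-case cost is subpolynomial in $n$ if and only if $Q\le1$.
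\item For $Q>1$, its exponent lies between $(Q-1)/(2Q-1)$ and $1-1/Q$. Filament bundles attain the first value and Loewner sets the second. On both classes, the FMM is worst-case optimal up to a constant factor.
\end{itemize}
The lower bounds do not cover nonlinear protocols or the computation of potentials alone, and we have not analyzed the cost of finding the partition. We close with three questions.
\begin{itemize}
\item The sphere and the bundle $X_{1/4}$ both have $Q=2$, but their exponents are $1/2$ and $1/3$. Which intermediate exponents occur, and what further invariant determines them?
\item We have not shown that our hard distributions have trees of depth $\Oh(\log N)$. Can they always be chosen so?
\item Can a partition with the optimal exponent be computed in parallel at about the cost of sorting the particles?
\end{itemize}

\end{document}
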